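# Forgetting and Equilibrium Selection in a Mis-Specified Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linear duopoly without noise in which each firm ignores its rival and fits a demand curve by least squares, discounting old observations by a common factor δ. The self-sustaining prices form a two-dimensional set which does not depend on δ. We ask which of them are stable, in the sense of surviving small, geometrically fading errors in the firms' records. We show that for every δ an open set of them is stable, and that learning converges from an open set of initial conditions. We then show that, as δ tends to zero, the stable prices shrink to the joint monopoly price, at exactly the rate δ.

## Introduction

An agent whose model is incomplete has good reason to trust recent observations more than old ones. How fast to forget is usually regarded as a choice about the speed of learning. When the data are produced by the learning itself, however, it may also determine what is learned.

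Kirman (1983) considered two firms, each of which regresses its sales on its own price and charges the price that then seems best. He found a whole region of prices which, after a suitable history, are repeated for ever. Brousseau and Kirman (1991) added the "aligned" equilibria, in which all observations lie on a line. They argued, using a continuous time approximation, that both kinds are unstable. They also suggested that geometrically declining weights would make the failure of convergence visible, but they did not analyse the discounted process in discrete time.

Two questions arise about that process. Is any equilibrium stable? If so, does the rate of forgetting discriminate among the equilibria, even though it has no effect on which of them exist?

We answer both for two firms with linear, noiseless demand and a common discount factor δ. Stability will mean robustness to small errors which fade geometrically. Stable equilibria exist for every δ, and those we find are of a kind which Brousseau and Kirman did not consider. In them, at least one firm's forecast errors move its estimates without moving its price. When forgetting is slow, such equilibria support nearly all of Kirman's region. When it is fast, every stable price lies within a distance of order δ of the joint monopoly price. Thus forgetting selects the cooperative outcome, although neither firm knows that it has a rival. This is a result about stability, and we do not claim convergence from all initial conditions.

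With equal weights, the continuum of equilibria has been studied further by Anufriev, Kopányi and Tuinstra (2013) and by Cooper, Homem-de-Mello and Kleywegt (2015). The closest work is that of Baek, Farias and Wu (2026). They prove convergence in a fluid limit of the equally weighted duopoly started from uncorrelated data. Their limit depends on the initial data, and it approaches the monopoly price for certain symmetric starts. Persistent independent experimentation leads instead to the Nash price (Light and Wang (2026), Wu and Zeevi (2026)). In Cho and Williams (2024), where firms model each other's reactions, the Nash price is the stable point and collusion occurs in rare escapes from it. As far as we know, selection by the rate of forgetting has not been considered.

Two of our mechanisms have antecedents. That least squares control can freeze at a wrong action goes back to Lai and Robbins (1982); see also den Boer and Zwart (2014) and Keskin and Zeevi (2018). That an adaptive system whose data stop varying can suddenly "burst" is familiar in control theory (Anderson (1985)).

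## A simple model

The true demand for firm $i$, whose rival is $j$, is

$$d_i(p)=\alpha_i-\beta_ip_i+\gamma p_j .\tag{1}$$

All parameters are positive, $\beta_1\beta_2>\gamma^2$, and production is costless. We write (1) as $d=\alpha-\Gamma p$. A price pair is *viable* if both prices and both demands are positive. Since $\Gamma^{-1}$ has positive entries, the viable set is bounded. Joint profit is maximised at

$$p^M=\tfrac12\Gamma^{-1}\alpha .$$

Unequal cross effects can be reduced to (1), because multiplying a firm's demand by a constant does not change its pricing. In that case $p^M$ maximises a weighted sum of profits.

Each firm believes that its demand is $a_i-b_ip_i$ and estimates this line by weighted least squares. Fix $\delta\in(0,1)$ and put

$$\kappa=1-\delta,\qquad A=\kappa/\delta .$$

At date $t$ the observation of date $m<t$ has weight $\kappa\delta^{t-1-m}$, and the initial data share the remaining weight $\delta^t$. The *state* consists of the weighted mean $x$ of past price pairs and their weighted covariance matrix

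$$T=\begin{pmatrix}T_1&V\\V&T_2\end{pmatrix},\qquad T_1,T_2>0 .$$

The estimated slope and the price charged are

$$b_i=\beta_i-\gamma r_i,\quad\text{where } r_i=V/T_i,\qquad\qquad p_i=\tfrac12\bigl(x_i+d_i(x)/b_i\bigr).\tag{2}$$

The process is defined as long as $b_1,b_2>0$. Writing $g=p-x$, and using a prime for the next date, we have

$$x'=x+\kappa g,\qquad T'=\delta\,(T+\kappa gg^{\top}).\tag{3}$$

Firm $i$ expects to sell $b_ip_i$, so its forecast error is

$$e_i=d_i(p)-b_ip_i=\gamma(g_j-r_ig_i).$$

We shall also need the quantity

$$D_i=T_i+g_i^2+p_ig_i .$$

Its role is explained by the following identities, which are checked in the appendix.

**Lemma 1.** *The price change $\Delta=p'-p$ satisfies*

$$\Delta_i=\frac{\kappa\,e_iD_i}{2b_i'\,(T_i+\kappa g_i^2)},\tag{4}$$

$$g'=\delta g+\Delta,\qquad D_i'=\delta D_i+\Delta_i\,(p_i+3\delta g_i+2\Delta_i).\tag{5}$$

Thus a firm may keep its price for either of two reasons. It may be *right*, meaning that $e_i=0$. Or it may be *stuck*, meaning that $D_i=0$. A stuck firm's estimated line turns about its intercept on the price axis, so its optimal price does not move. By (5) it then stays stuck, whatever its rival does.

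## Self-sustaining equilibria

An *equilibrium* is a state from which the same viable price pair is charged for ever. For viable $p$ define

$$\rho_i(p)=\frac{\beta_ip_i-d_i(p)}{\gamma p_j}.$$

This is the elasticity of the rival's response which would make $p_i$ optimal. Both elasticities are 0 at the Nash price. Both are 1 at $p^M$ and nowhere else, because

$$\gamma p_j\,(1-\rho_i)=2d_i(p)-\alpha_i=2\bigl[\Gamma(p^M-p)\bigr]_i .\tag{6}$$

Kirman's region is

$$E=\{p\text{ viable}:\ 0<\rho_1\rho_2\le1\ \text{ or }\ \rho_1=\rho_2=0\}.$$

**Theorem 1.** *A state with a viable price is an equilibrium if and only if each firm is right or stuck. For every δ, the set of equilibrium prices is $E$.*

*Proof.* Necessity follows from (4). Conversely, suppose that each firm is right or stuck, and put $Q=T+gg^\top$, with diagonal entries $Q_i$. While prices are constant, (3) gives

$$g(t)=\delta^tg,\qquad T(t)=\delta^t\,(Q-\delta^tgg^\top).\tag{7}$$

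In either of the two cases,

$$\beta_iQ_i-\gamma Q_{12}=b_iQ_i-g_ie_i=Q_i\,d_i(p)/p_i>0 .\tag{8}$$

By (7), $\delta^{-t}b_i(t)T_i(t)$ is affine in $\delta^t$. It is positive when $\delta^t=1$ and, by (8), when $\delta^t=0$. Hence the slopes stay positive. A stuck firm stays stuck. A firm which is right keeps its slope, so it stays right while prices are constant. By (4) and induction, prices never move.

Equation (8) says that $\rho_i=Q_{12}\,p_i/(Q_ip_j)$, and so $p\in E$. Conversely, for $p\in E$ there is a positive semidefinite $Q$ satisfying these two relations, and $x=p$, $T=Q$ is an equilibrium. ∎

Following Brousseau and Kirman, we call an equilibrium *dispersed* if $Q$ is non-singular, that is if $\rho_1\rho_2<1$, and *aligned* otherwise. They considered only equilibria in which both firms are right. Allowing stuck firms adds no new prices, but it changes the conclusion about stability.

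A path has *errors of size η* if at each date $t\ge0$, before prices are set, $x$ is displaced by at most $\eta\delta^t$ and $T$ by at most $\eta\delta^{2t}$, with $T$ remaining positive semidefinite. The error at date 0 is a perturbation of the initial conditions. The later errors have the orders of magnitude which trembles of order $\delta^t$ in prices would produce along (7). The faster the forgetting, the smaller are the errors allowed.

An equilibrium with price $p$ is *stable* if for every $\varepsilon>0$ there is an $\eta>0$ with the following property. Every path from it with errors of size $\eta$ is defined at all dates, and its prices stay within $\varepsilon$ of $p$. Let $S_\delta$ be the set of prices of stable equilibria.

Which prices belong to $S_\delta$? The answer is our main result.

**Theorem 2.**

*(i) Every $p\in E$ with $\rho_1\rho_2<1$, $\rho_1\ne1$ and $\rho_2\ne1$ belongs to $S_\delta$ for all δ sufficiently close to 1.*

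*(ii) For every δ, the set $S_\delta$ contains a non-empty open set with $p^M$ in its closure. Moreover, prices converge from a non-empty open set of initial states.*

*(iii) There are positive constants $c,K,\delta_0$, depending only on the demand parameters, such that for $\delta<\delta_0$ the set $S_\delta$ contains a disc of radius $c\delta$ and is contained in the disc of radius $K\delta$ about $p^M$.*

In particular, joint profit at every stable equilibrium is within $O(\delta^2)$ of its maximum.

## Discounted least squares: dynamics

Before proving Theorem 2 we need coordinates suited to (7), along which both $g$ and $T$ vanish like $\delta^t$. Put

$$\tau=T_1+T_2,\qquad\theta=T/\tau,\qquad z=g/\tau .$$

The matrix $\theta$, whose diagonal entries we call $\theta_i$, determines $r_i$ and $B=\operatorname{diag}(b_1,b_2)$. By (2),

$$x=(\Gamma+B)^{-1}(\alpha-2Bg).\tag{9}$$

When $g=0$ the price is therefore $\bar p(\theta)=(\Gamma+B)^{-1}\alpha$, which lies in $E$. Define

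$$y_i=1+\bar p_i(\theta)\,z_i/\theta_i .$$

Then $(\theta,y,\tau)$ are coordinates for the state. From (3), (4) and (5),

$$\theta'=\frac{\theta+\kappa\tau zz^\top}{1+\kappa\tau|z|^2},\qquad\tau'=\delta\tau\,(1+\kappa\tau|z|^2),\tag{10}$$

$$\delta(1+\kappa\tau|z|^2)\,z_i'=\delta z_i+\frac{\kappa\gamma\,(z_j-r_iz_i)(\theta_i+p_iz_i+\tau z_i^2)}{2b_i'\,(\theta_i+\kappa\tau z_i^2)} .$$

These formulae extend smoothly to $\tau=0$. Locally uniformly in $(\theta,y)$, they give

$$\theta'=\theta+O(\tau),\qquad\tau'=\delta\tau\,(1+O(\tau)),\qquad y'=F_\theta(y)+O(\tau).\tag{11}$$

Here $F_\theta$ is the quadratic map, of Lotka–Volterra type,

$$F_\theta(y)_i=y_i\,(1+w_i),\qquad w=J\,(y-\mathbf 1),\qquad J=\begin{pmatrix}-k_1\rho_1&k_1\sigma_1\\k_2\sigma_2&-k_2\rho_2\end{pmatrix}.\tag{12}$$

The coefficients are evaluated at $p=\bar p(\theta)$ and are given by

$$k_i=\frac{A\gamma p_j}{2d_i(p)},\qquad\sigma_i=\frac{\theta_jp_i^2}{\theta_ip_j^2}.$$

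Observe that $\sigma_1\sigma_2=1$ and $\sigma_i\rho_j=\rho_i$, and that δ enters (12) only through $A$. We write

$$s_i=k_i(\sigma_i-\rho_i)=k_i\sigma_i\,(1-\rho_j).$$

By (7), the coordinates of an equilibrium path converge to a point $(\theta^*,y^*,0)$, where

$$\theta^*=Q/(Q_1+Q_2),\qquad y_i^*=D_i/Q_i .$$

The point $y^*$ is fixed by $F_{\theta^*}$. We call the eigenvalues of $DF_{\theta^*}(y^*)$ the *multipliers* of the equilibrium. In the dispersed case the fixed points are as follows.

| Kind | Fixed point | Multipliers |
|---|---|---|
| Both stuck | $(0,0)$ | $1-s_1$ and $1-s_2$ |
| $i$ right, $j$ stuck | $y_i=1-1/\rho_j,\ y_j=0$ | $1+s_i$ and $1-k_j(1-\rho_1\rho_2)/\rho_i$ |
| Both right | $(1,1)$ | the eigenvalues of $I+J$ |

The middle row is absent at the Nash price. In the last row $\det J<0$, so one multiplier exceeds 1. This is the direction of escape which Brousseau and Kirman found.

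**Lemma 2.** *If θ is positive definite and $b_1,b_2>0$, every fixed point of $F_\theta$ arises from an equilibrium with price $\bar p(\theta)$.*

A multiplier outside the unit circle does not by itself imply instability. The variable $y$ may move away from $y^*$ and yet remain bounded, and prices then still converge. The next result gives conditions under which this cannot happen.

**Theorem 3.**

*(i) A dispersed equilibrium with both multipliers in $(-1,1)$ is stable. Along every path from it with sufficiently small errors, prices converge at rate $O(\delta^t)$.*

*(ii) A dispersed equilibrium is unstable if one of its multipliers has modulus greater than 2. It is also unstable if firm $i$ is right, firm $j$ is stuck and $\rho_j\le1$.*

*(iii) Every aligned equilibrium is unstable.*

Both results are proved in the appendix. Part (iii) applies to $p^M$ itself, which is approached by stable prices but is not one of them.

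We can now see why the monopoly price is singled out. When forgetting is fast, $A$ is large, and the multipliers remain moderate only if both firms are nearly stuck and nearly right at once. Being stuck means that $g_i=-Q_i/p_i$, and being right means that $g_j=(Q_{12}/Q_i)\,g_i$. These hold for both firms only if past prices lie on a ray through the origin. Each firm then acts as though its rival matched its price changes in proportion, which is the conjecture that yields $p^M$.

**Proof of Theorem 2.**

(i) If $\rho_1,\rho_2<1$, take the equilibrium in which both firms are stuck. If $\rho_j>1$, then $0<\rho_i<1$, and we take the one in which $i$ is right and $j$ is stuck. In each case the table shows that both multipliers have the form $1-A\mu$, with $\mu>0$ independent of δ. They lie in $(-1,1)$ when $A$ is small. Lemma 2 and Theorem 3(i) then apply.

(ii) By (6), the map $p\mapsto(\rho_1,\rho_2)$ is a diffeomorphism near $p^M$. Near that point $\sigma_i=\rho_i/\rho_j$ and $k_i/A$ are bounded. Hence there is a $c_0>0$, independent of δ, such that $0<s_1,s_2<2$ whenever

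$$0<1-\rho_i<c_0\,\delta,\qquad i=1,2 .$$

For these prices the equilibrium with both firms stuck satisfies Theorem 3(i). Taking errors at date 0 only gives an open set of initial states from which prices converge. This proves (ii). It also provides the disc of radius $c\delta$ in (iii).

(iii) Let $A\ge12$ and consider a stable equilibrium. By Theorem 3 it is dispersed, and its multipliers, which are real, lie in $[-2,2]$. We list what this implies for each kind.

* *Both right.* The matrix $J$ is diagonally similar to a symmetric matrix with off-diagonal entry $\sqrt{k_1k_2}$, and its eigenvalues lie in $[-3,1]$. Hence $|k_i\rho_i|\le3$ and $k_1k_2\le9$.
* *Both stuck, with $\rho_1,\rho_2\le0$.* Here $s_i=k_i\sigma_i+|k_i\rho_i|\le3$. Again $|k_i\rho_i|\le3$ and $k_1k_2\le9$.
* *All other cases.* Here $\rho_1,\rho_2>0$. When one firm is right and the other stuck, this follows from Theorem 3(ii).

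Thus in every case

$$k_i\rho_i=A\,\frac{\beta_ip_i-d_i}{2d_i}\ge-3,$$

which gives $\beta_ip_i\ge d_i/2$. Since $d_i\ge\alpha_i-\beta_ip_i$, it follows that $p_i\ge\alpha_i/(3\beta_i)$. The viable set is bounded, so $|\rho_i|$ is bounded and $k_i\ge c_1A$, with constants depending only on demand. For small δ this rules out the first two cases.

Suppose next that both firms are stuck and, without loss of generality, that $\rho_1\ge\rho_2>0$. Then $\sigma_1\ge1$, and $|s_1|\le3$ gives $|1-\rho_2|\le3/k_1=O(\delta)$. Since $\rho_2\le\rho_1<1/\rho_2$, we also have $|1-\rho_1|=O(\delta)$.

Suppose finally that $i$ is right and $j$ is stuck, so that $\rho_j>1>\rho_i>0$. The two multipliers give

$$\frac1{\rho_i}-\rho_j\le\frac3{k_j},\qquad\rho_i\Bigl(1-\frac1{\rho_j}\Bigr)\le\frac3{k_i}.$$

As $\rho_j$ is bounded, the first inequality keeps $\rho_i$ away from zero. The second then gives $\rho_j=1+O(\delta)$, and the first gives $\rho_i=1+O(\delta)$.

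In both cases (6) yields $|p-p^M|=O(\delta)$. ∎

## Behaviour of the system out of equilibrium

One might suspect that the loss of stability is due to the errors we have allowed. One might also suspect that the discarded prices can still be approached along paths which never come to rest. Away from a few curves, neither is the case.

**Theorem 4.** *Let $E_0$ be a compact set of viable prices on which $0<\rho_1\rho_2<1$, $\rho_1\ne1$ and $\rho_2\ne1$. For all sufficiently small δ, the initial states from which the process without errors converges to a price in $E_0$ form a set of Lebesgue measure zero.*

The proof is in the appendix. The curves left out are the boundary of $E$ and the two lines $\rho_i=1$. By (6), these are the lines on which one firm sells its joint monopoly quantity, and they meet at $p^M$.

## An example

Take the parameters of Brousseau and Kirman's example, $\alpha_i=1$, $\beta_i=3$ and $\gamma=2$. The Nash price is $1/4$ and the monopoly price is $1/2$. Start from

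$$x=\bigl(\tfrac12,\tfrac12\bigr),\qquad T=\frac1{100}\begin{pmatrix}3&2\\2&3\end{pmatrix}.$$

Then $b_i=5/3$, $p_i=2/5$, $e_i=-1/15$ and $D_i=0$. Both firms overestimate their sales at every date, yet they charge $2/5$ for ever, whatever the value of δ. Here $s_1=s_2=A/6$. The equilibrium is therefore stable if $\delta>1/13$ and unstable if $\delta<1/19$.

More generally, take any symmetric market and a common price $p$ with $\alpha/(2\beta)<p<p^M$. These are the symmetric dispersed prices. With $\sigma_i=1$ we have

$$s_1=s_2=s=A\,\frac{p^M-p}{2p^M-p}.$$

The price is in $S_\delta$ if $s<2$. It is not in $S_\delta$ if $s>3$, since Theorem 3(ii) then applies to every row of the table. (At the Nash price $\sigma_i$ is arbitrary, but $s_1s_2=s^2$.) Thus all these prices are stable when $\delta\ge1/5$. For $\delta<1/7$,

$$\frac p{p^M}>\frac{1-5\delta}{1-3\delta}\ \Longrightarrow\ p\in S_\delta,\qquad\qquad\frac p{p^M}<\frac{1-7\delta}{1-4\delta}\ \Longrightarrow\ p\notin S_\delta .$$

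These thresholds do not involve the demand parameters. The gap between them has a familiar source. On the diagonal, (12) is conjugate to the logistic map with parameter $1+s$, which begins its period doubling at $s=2$ and loses its invariant interval beyond $s=3$.

## Conclusions

Discounted least squares learning in this duopoly has stable equilibria at every rate of forgetting. The rate does not affect which prices can sustain themselves, but it decides which of them survive small errors. As forgetting becomes fast, the survivors close in on the joint monopoly price.

The example shows that this requires δ to be small. Since δ is the discount between successive price changes, the relevant firms are those which reprice rarely and rely mainly on their latest data.

We have not shown that a typical path converges, and Theorem 4 does not exclude limits near the curves which it leaves out. Nor have we treated demand noise, unequal discount factors or more than two firms. Whether repeated bursts eventually carry a typical market into the stable set remains open.

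## Appendix

### Proof of Lemma 1

From (3) and the formula for $e_i$,

$$b_i-b_i'=\frac{\kappa g_ie_i}{T_i+\kappa g_i^2},\qquad d_i(x')=d_i(x)+\kappa(e_i-b_ig_i)=b_i(2p_i-x_i')+\kappa e_i .$$

By (2) at the next date, $2b_i'\Delta_i=d_i(x')-b_i'(2p_i-x_i')$. Since $2p_i-x_i'=p_i+\delta g_i$, this becomes

$$2b_i'\Delta_i=\kappa e_i\Bigl[1+\frac{g_i(p_i+\delta g_i)}{T_i+\kappa g_i^2}\Bigr],$$

which is (4). Clearly $g'=\delta g+\Delta$. It follows that

$$T_i'+g_i'^2=\delta(T_i+g_i^2)+2\delta g_i\Delta_i+\Delta_i^2 .$$

Adding $(p_i+\Delta_i)(\delta g_i+\Delta_i)$ gives (5). ∎

### Proof of Lemma 2

Let $y$ be the fixed point and $p=\bar p(\theta)$. Let $r_i^*$ and $b_i^*$ be the coefficients determined by θ. For small $q>0$ put

$$Q=q\theta,\qquad g_i=Q_i(y_i-1)/p_i,\qquad x=p-g,\qquad T=Q-gg^\top .$$

Then $T$ is positive definite and its slopes $b_i$ are positive. Also $D_i=Q_iy_i$, and $\tilde e_i=\gamma(g_j-r_i^*g_i)$ is a positive multiple of $w_i$. Since $y$ is fixed, $\tilde e_iD_i=0$. Direct substitution gives

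$$b_iT_i=b_i^*T_i+g_i\tilde e_i,\qquad d_i(x)=b_i^*(p_i+g_i)-\tilde e_i .$$

Hence

$$T_i\,[\,d_i(x)-b_i(p_i+g_i)\,]=-\tilde e_iD_i=0,$$

so the price charged at $(x,T)$ is indeed $p$. If $\tilde e_i=0$ then $b_i=b_i^*$ and $e_i=0$. Each firm is therefore right or stuck, and Theorem 1 applies. ∎

### Proof of Theorem 3(i)

Write $F=F_{\theta^*}$. Choose a norm, a number $\lambda<1$ and a ball about $y^*$ on which

$$|F(y)-y^*|\le\lambda|y-y^*| .$$

Along the equilibrium path, $\tau/\delta^t$ tends to some $L>0$. Take $t_0$ large. By continuity, if η is small, a path with errors is as close as we wish to the equilibrium path up to date $t_0$.

Suppose that from $t_0$ to $t$ the path has $y$ in the ball, θ near $\theta^*$, and $\tau/\delta^m\in[L/2,2L]$ at each date $m$. The error at date $m$ moves θ by $O(\eta\delta^m)$, multiplies τ by $1+O(\eta\delta^m)$, and moves $y$ by $O(\eta)$. Combining this with (11), we find that the total movement of θ and of $\log(\tau/\delta^m)$ since $t_0$ is $O(\delta^{t_0})$. We also find that

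$$|y(t+1)-y^*|\le\lambda\,|y(t)-y^*|+O(\delta^{t_0}+\eta).$$

If $t_0$ is large and η is small, the supposition therefore holds at $t+1$, and so at all dates.

By (9), $p(t)=\bar p(\theta(t))+O(\delta^t)$. The increments of θ are $O(\delta^t)$. Thus prices converge at rate $O(\delta^t)$, and from $t_0$ on they stay within $O(\delta^{t_0})$ of the equilibrium price. ∎

### A necessary condition for stability

Fix an equilibrium with price $p^*$ and limit $(\theta^*,y^*,0)$. Write $F=F_{\theta^*}$, and let $r^*$ be determined by $\theta^*$. An *η-chain* is a finite sequence $Y_0,\dots,Y_n$ such that

$$|Y_0-y^*|\le\eta,\qquad|Y_{m+1}-F(Y_m)|\le\eta .$$

**Lemma 3.** *If the equilibrium is stable, there is an $\eta>0$ for which the following hold.*

*(a) If the equilibrium is dispersed, the endpoints of η-chains form a bounded set.*

*(b) If $\rho_1\rho_2\ne0$, those endpoints which lie on the coordinate axes form a bounded set.*

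*Proof.* Constants in this proof may depend on δ and on the equilibrium.

*Step 1: chains can be followed.* Given an η-chain, follow the equilibrium path until a late date $t_0$. At each date $t_0+m$, displace $x$ so that $y=Y_m$. By (9), changing $y$ by a given amount requires a displacement of $x$ of at most a constant times τ times that amount.

Let $t_0\to\infty$ with the chain fixed. By (11), over these dates $\theta\to\theta^*$, $x\to p^*$ and $\tau/\delta^t\to L$. The required changes in $y$ are at most $\eta+o(1)$. The errors therefore have size $O(\eta)$, with a constant independent of the chain.

Make no errors after $t_1=t_0+n$. Given $\varepsilon>0$, stability provides an η such that prices stay within ε of $p^*$ on all these paths. Take $t_0$ so large that, at $t_1$, both $|x-p^*|$ and $|\theta-\theta^*|$ are at most ε. From then on, by (2) and (3),

$$|x-p^*|\le\varepsilon,\qquad|g|\le2\varepsilon,\qquad|\Delta|\le2\varepsilon,\qquad r=r^*+O(\varepsilon).\tag{A1}$$

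*Step 2: a burst.* Fix $c>0$. We claim that if $R$ is large and ε is small, then (A1) together with

$$|g|\ge R\tau,\qquad\max_i|g_ie_i|\ge c\,|g|^2\tag{A2}$$

implies

$$|g|^2/\tau=O(\varepsilon),\qquad\tau'\le\tau,\qquad|g'|\ge2|g| .\tag{A3}$$

Indeed, $D_i=g_i(p_i+g_i)+T_i$, with $T_i\le|g|/R$ and $e_i=O(|g|)$. So $\max_i|e_iD_i|$ is at least a constant times $|g|^2$. By (4),

$$|\Delta|\ge c_2\,\frac{|g|^2}{\tau+|g|^2},$$

where $c_2>0$ does not depend on $R$ or ε. Since $|\Delta|\le2\varepsilon$, the first assertion of (A3) follows. In particular $|g|^2\le\tau$, which gives $\tau'\le\tau$ by (3). Finally $|\Delta|\ge c_2R|g|/2\ge3|g|$, and (5) gives $|g'|\ge2|g|$.

By (A3), the first inequality in (A2) persists. If the second persists too, then $|g|$ doubles at every date, contradicting (A1). A chain with a large endpoint gives the first inequality at $t_1$. It remains to secure the second, and there are three cases.

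*Case 1: part (a) when $0<\rho_1\rho_2<1$.* Here $r_1^*,r_2^*\ne0$ and $r_1^*r_2^*\ne1$. The two forms $g_i(g_j-r_i^*g_i)$ therefore have no common zero other than $g=0$. The second inequality then holds automatically, for a suitable $c$ and all $r$ near $r^*$.

*Case 2: part (b).* Suppose that the endpoint is large and has $y_2=0$. We have

$$D_2/\tau=\theta_2+p_2z_2+\tau z_2^2 .$$

So a further change of $o(1)$ in $y_2$ at date $t_1$ makes $D_2$ exactly zero. By Lemma 1 it remains zero. Then $g_2=O(\tau)=O(|g|/R)$ at every later date. Since $r_1^*\ne0$, the second inequality holds with $i=1$.

*Case 3: part (a) at the Nash price.* Here $r^*=0$ and

$$F(y)_i=y_i\,\bigl(1+s_i(y_j-1)\bigr),\qquad s_i>0 .$$

Suppose that $(\eta/2)$-chains reach points with $|y_2|$ arbitrarily large. Move $y_1$ by at most $\eta/2$ so that it is at least $\eta/8$ from both $0$ and $1-1/s_2$. After one application of $F$, both coordinates are arbitrarily large. After a second, $y$ is arbitrarily large and its direction is arbitrarily close to that of $\pm(s_1,s_2)$. The corresponding direction of $g$ is $\pm v$, where $v_i=p_i^*/(\beta_i\theta_i^*)$.

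Let $N$ be the cone in which $g_1/g_2$ lies between one half and twice $v_1/v_2$. The second inequality in (A2) holds on $N$. Suppose that $g\in N$ at all dates from $t_1$ to $t$. By (A3), $|g|^2/\tau$ is multiplied by at least 4 at each of these dates and is still $O(\varepsilon)$ at $t$. Summing the increments in (10) gives $\theta(t)=\theta^*+O(\varepsilon)$, uniformly in $t$. Then (4) and (5) give

$$g'=\frac{\kappa\gamma\,g_1g_2}{2\tau}\,\bigl(v+O(\varepsilon+1/R)\bigr),$$

which lies in $N$. So $g$ stays in $N$ for ever, and we again have a contradiction. This proves (a), with $\eta/2$ in place of η. ∎

### Proof of Theorem 3(ii) and (iii)

Suppose that a dispersed equilibrium is stable. By Lemma 3(a), there are $\eta$ and $M$ such that $|F^n(y)|\le M$ for all $n$ whenever $|y-y^*|\le\eta$. The components of $F^n$ are polynomials of degree at most $2^n$.

Bernstein's inequality implies that a real polynomial $P$ of degree at most $m$ satisfies

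$$|P'(0)|\le m\max_{[-1,1]}|P|$$

(see Borwein and Erdélyi (1995), Chapter 5). Apply it along the coordinate segments through $y^*$. Every entry of $DF^n(y^*)=DF(y^*)^n$ is then at most $2^nM/\eta$ in modulus. Taking $n$th roots shows that both multipliers have modulus at most 2.

Now suppose that $\rho_1\rho_2\ne0$. The axis $y_j=0$ is invariant under $F$. On it we may use the coordinate $u=-w_i=s_i+k_i\rho_iy_i$, which satisfies

$$u'=u\,(1+s_i-u).$$

If $\rho_j\le1$ then $s_i\ge0$, and every orbit starting at $u<0$ tends to $-\infty$. By Lemma 3(b), an equilibrium is therefore unstable if the point $u=0$ of this axis can be reached by η-chains for every η. When $i$ is right and $j$ is stuck, that point is $y^*$ itself. This completes the proof of (ii).

In an aligned equilibrium, $g$ lies in the range of the singular matrix $T$, so both firms are right. Thus $y^*$ lies on the line $w=0$, which consists of fixed points of $F$. This line has direction $(1,\rho_2)$, so it crosses both axes. Since $\rho_1\rho_2=1$, there is a $j$ with $\rho_j\le1$. For any η, a chain can move along the line in small steps until it meets $y_j=0$, which it does at $u=0$. This proves (iii). ∎

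### Proof of Theorem 4

A price in $E_0$ determines θ continuously, through $r_1$ and $r_2$. Write

$$F_\theta(y)=y+A\,H_\theta(y),$$

where $H_\theta$ does not depend on δ. By the table, $H_\theta$ has four distinct zeros, all with non-singular derivative. Its quadratic part vanishes only at the origin, as in Case 1 above.

By compactness it suffices to treat limits whose θ lies inside a small closed convex set Θ. We can choose Θ, four disjoint closed discs, and constants $c,R_0>0$, all independent of δ, such that for $\theta\in\Theta$:

* each disc contains one zero of $H_\theta$ in its interior;
* $|H_\theta(y)-H_\theta(\tilde y)|\ge c\,|y-\tilde y|$ whenever $y$ and $\tilde y$ lie in the same disc;
* $|H_\theta(y)|\ge c\,|y|^2$ whenever $|y|\ge R_0$.

Consider a path whose prices converge to such a limit. Then θ converges, τ tends to zero, and (A1) eventually holds for every ε. Step 2 and Case 1 above show that $y$ is bounded. By (11), its set Ω of limit points is mapped into itself by the limiting map $F_\theta$.

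Let $M=\max_\Omega|y|$. Then $|H_\theta|\le2M/A$ on Ω. For large $A$ this forces $M\le R_0$, and then forces Ω into the interiors of the four discs. So for any $\tau_0>0$ the path eventually stays in

$$W=\{\theta\in\Theta,\ \ y\text{ in one of the discs},\ \ \tau\le\tau_0\}.$$

Let $Z$ be the set of states whose paths never leave $W$. We show that $Z$ is null. Put $\xi=(\theta,\tau)$. Take two states of $W$ with $y$ in the same disc, and let $[\xi]$ and $[y]$ denote the distances between their respective coordinates. For small $\tau_0$, (10) and the smoothness of the map in (11) give

$$[\xi']\le K\,[\xi]+K\tau_0\,[y],\qquad[y']\ge(cA-1-K_\delta\tau_0)\,[y]-K_\delta\,[\xi].$$

Here $K$ is independent of δ, while $K_\delta\ge1$ may depend on it. Take δ so small that $cA-3\ge\max(2K,3)$, and then take $\tau_0\le1/K_\delta$. The inequality $[\xi]\le[y]/K_\delta$ is then preserved, and under it $[y']\ge3[y]$.

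Hence two states of $Z$ which have the same ξ, and which visit the same discs for $n$ steps, are at distance $O(3^{-n})$. Each slice of $Z$ with ξ fixed is thus covered by $O(4^n)$ sets, each of area $O(9^{-n})$. The slices have zero area, and $Z$ is null by Fubini's theorem.

Finally, the one-step map is rational. Its Jacobian is not identically zero, since at $\tau=0$ it equals $\delta\det DF_\theta(y)$, which is non-zero on the discs. The map is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. The initial states in question lie in the union of the iterated preimages of $Z$. ∎
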